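# Deterministic Oracle Complexity of Fair Primal Dual Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair primal dual splitting minimizes a convex sum $f+h+g\circ K$ by moving a fixed fraction $1-\delta\in(0,1)$ of the $L$-smooth term $f$ into the subproblem of $g\circ K$. Its original analysis gives an $O(1/N)$ rate. We determine the best worst-case objective error, over all dimensions, of deterministic methods that know $f$ and $h$ and access $g\circ K$ through $N$ exact solutions of this subproblem. For $h=0$ we find the exact minimax error for every $N$ and $\delta$. Without strong convexity, it decays like $\delta^N$ for general smooth $f$ and like $(1-\sqrt{1-\delta})^{2N}$ for least squares. For Lipschitz $h$ we find the optimal number of subproblems up to absolute constants. All lower bounds come from explicit examples and are matched by explicit algorithms.

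**Index Terms.** Image inverse problem, fair primal dual, oracle complexity, lower bound, acceleration.

## I. Introduction

An image $x$ is usually recovered from noisy data $y\approx\Phi x$ by minimizing a data term plus one or two regularizers. Three models are typical.

- *Total variation (TV) model.* One minimizes $\frac12\|\Phi x-y\|^2+\lambda\,\mathrm{TV}(x)$, possibly over a box.
- *Robust TV model.* A Huber loss replaces the squared error, so the data term is smooth but not quadratic.
- *Low-rank TV model.* A nuclear norm, which is Lipschitz, is added as a second regularizer.

Each is an instance of the convex problem
$$\min_x\ F(x):=f(x)+h(x)+g(Kx),\tag{1}$$
where $\nabla f$ is $L$-Lipschitz, $h$ is $M$-Lipschitz, and any constraints are included in $g$. We assume that some minimizer lies within distance $R$ of the starting point.

The standard solvers for (1) are Condat–Vũ [2], [3], PDFP [4], AFBA [5] and PD3O [6]. Qu and Han [1] introduced *fair* versions, which linearize one part of $f$ and put the rest into the subproblem of $g\circ K$. All their experiments use the split $f=\delta f+(1-\delta)f$. They prove an $O(1/N)$ rate for a primal dual gap and leave acceleration to future work.

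Existing theory can be applied by treating $\delta f$ and $g\circ K+(1-\delta)f$ as unrelated functions. Dai and Yan [7] extend the $O(1/N)$ rate to larger steps. Accelerated primal dual methods [8] give $O(\delta LR^2/N^2+MR/N)$; see [9] for recent developments. For $h=0$, OptISTA [10] gives $\delta LR^2/(N+1)^2$. Matching lower bounds are known for unrelated functions [10]–[12]. They do not cover fair splitting, where the subproblem contains a copy of the function being linearized.

We show that this copy changes the complexity, and we determine by how much. Put $\rho=\sqrt\delta$ for general smooth $f$, and $\rho=1-\sqrt{1-\delta}$ for quadratic $f$. The following results hold for fixed $\delta\in(0,1)$, deterministic methods, exact subproblem solutions and unrestricted dimension.

1. For $h=0$, the minimax objective error after $N$ subproblems is exactly $\frac12e_NLR^2$, where $e_N$ is given by a scalar recursion. Up to absolute constants, this is
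$$LR^2\left(\frac{(1-\rho)\rho^N}{1-\rho^N}\right)^2 .$$
2. For $M$-Lipschitz $h$, the optimal number of subproblems for error $\varepsilon$ is, up to absolute constants,
$$1+\frac{MR}{\varepsilon}+\frac{\log\big(1+(1-\rho)\sqrt{LR^2/\varepsilon}\big)}{\log(1/\rho)} .\tag{2}$$

The two geometric factors have relatives in other models. When $h=0$, $F$ is smooth and strongly convex relative to $g\circ K+(1-\delta)f$, with condition number $1/(1-\delta)$. The Bregman gradient method of [13] has factor $\delta$ for this condition number, and [14] rules out accelerating Bregman methods in the merely convex case. The factor $1-\sqrt{1-\delta}$ is the optimal one for smooth strongly convex problems with the same condition number [15]–[17]. These works do not give lower bounds for the fair subproblem, whose step size is arbitrary.

Our algorithms reuse the last subgradient as in Bregman iteration [18]. They also borrow the averaging of [19], the extrapolation of [20] and the alternation of Peaceman–Rachford splitting [21]. Our examples use a resisting oracle [22] and a chain whose links alternate between two functions, as in [12]. The new ingredient is a linear cost on the chain which the full data term can overcome but the fraction $1-\delta$ cannot.

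Section II defines the model. Section III presents the algorithms, Section IV gives the lower bounds and the main theorem, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

Spaces are finite dimensional and Euclidean, and the starting point is $0$. For $H\succeq0$ we write $\langle u,w\rangle_H=\langle u,Hw\rangle$ and $\|u\|_H^2=\langle u,u\rangle_H$. We absorb $K$ into $g$, assume that the resulting $g$ is proper, closed and convex, and set
$$q=1-\delta,\qquad G=g+qf .$$

A *fair call* takes $\sigma>0$ and $v$ and returns
$$z=\operatorname{Prox}_{\sigma G}(v)=\arg\min_x\Big\{G(x)+\frac1{2\sigma}\|x-v\|^2\Big\}.$$
It also yields the subgradient $(v-z)/\sigma-q\nabla f(z)\in\partial g(z)$. By Moreau's identity, the exact dual step of [1] is one fair call.

An *$N$-call method* is a deterministic rule that knows $f$, $h$ and all parameters, makes at most $N$ adaptively chosen fair calls, and outputs a point $\hat x$. It has no other access to $g$, and no span condition is imposed.

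Let $\mathcal S$ be the class of convex functions with $L$-Lipschitz gradient, and let $\mathcal Q\subset\mathcal S$ consist of the quadratic ones. For $\mathcal C\in\{\mathcal S,\mathcal Q\}$ and $N\ge1$, define
$$\mathrm{Err}_{\mathcal C}(N,M)=\inf_{\text{methods}}\ \sup\ \big[F(\hat x)-\min F\big].$$
The supremum runs over all dimensions, all $f\in\mathcal C$, all convex $M$-Lipschitz $h$, and all $g$ for which $F$ has a minimizer of norm at most $R$. Dividing $F$ by $L$ reduces everything to $L=1$.

**Lemma 1** ([23, Ch. 18]). *If $f$ is convex with $1$-Lipschitz gradient, there is a proper closed convex $\varphi$ such that $f(x)=\min_r\{\varphi(x-r)+\frac12\|r\|^2\}$. The minimum is attained at $r=\nabla f(x)$, and $\nabla f(x)\in\partial\varphi(x-\nabla f(x))$.*

**Lemma 2.** *Let $\psi$ be convex, $\bar z\in\operatorname{dom}\psi$ and $0\le A<A'\le1$. Let $\ell\le\psi$ be affine and exact at $z=A\bar z+(1-A)w$. Define $A'\bar z'=A\bar z+(A'-A)w$. Then*
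$$(\psi-\ell)(\bar z')\le\vartheta\,(\psi-\ell)(\bar z),\qquad \vartheta=\frac{A(1-A')}{A'(1-A)} .$$

*Proof.* We have $\bar z'=\vartheta\bar z+(1-\vartheta)z$ with $\vartheta\in[0,1)$. The convex function $\psi-\ell$ vanishes at $z$. ∎

We now define the recursions. For $e>0$ put
$$P(A)=e+2A-A^2,\qquad W(A,A')=A+\delta A'-AA'-e .$$
An *$N$-step schedule* is a number $e>0$ with nodes $0=A_0<\dots<A_N=1$ such that, for $0\le k<N$,
$$\mathcal S:\quad D_k=\sqrt{eB_k(2-B_k)},\quad\text{where } B_k=\tfrac12(\delta A_{k+1}+A_k),\ \ D_k=\tfrac12(\delta A_{k+1}-A_k);\tag{3}$$
$$\mathcal Q:\quad W(A_k,A_{k+1})=\sqrt{P(A_k)P(A_{k+1})}.\tag{4}$$
With $\rho$ as in Section I, set $\Lambda_N=\sum_{i=1}^N\rho^{-i}=(\rho^{-N}-1)/(1-\rho)$.

**Lemma 3.** *For each class and each $N\ge1$ there is a schedule, with parameter $e=e_N$, that has the following properties.*

*(i) $\frac14\le e_N\Lambda_N^2\le1$ for $\mathcal S$, and $\frac29\le e_N\Lambda_N^2\le86$ for $\mathcal Q$.*

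*(ii) Let $A_k\le A<A'\le A_{k+1}$. Then $\sqrt{\delta A'}-\sqrt A\le2\sqrt e$ for $\mathcal S$, and $W(A,A')^2\le P(A)P(A')$ for $\mathcal Q$.*

*Proof.* See Appendix A. ∎

For example, $e_1=\delta/(4-\delta)$ for $\mathcal S$ and $e_1=\delta^2/(1+2\delta)$ for $\mathcal Q$.

## III. Algorithms and Convergence Properties

Both algorithms are written for $L=1$.

### A. An Accelerated Fair Primal Dual Method

Fix integers $N_1,N_2\ge1$ and let $e=e_{N_1}$. Add the points $j/N_2$, $0<j<N_2$, to the nodes of the $N_1$-step schedule. Relabel the result as $0=A_0<\dots<A_n=1$. Then $n<N_1+N_2$ and $a_k:=A_k-A_{k-1}\le1/N_2$.

**Algorithm 1.** Set $\mu=M/(N_2R)$, $\beta=R/(N_2M)$, $a_0=0$ and $z^0=Z^0=b^0=\eta^0=\eta^{-1}=0$. For $k=1,\dots,n$, with $\theta$ and $c^k$ given below, compute
$$\begin{aligned}
v^k&=\frac{\mu z^{k-1}+A_{k-1}b^{k-1}-c^k-a_k\eta^{k-1}-a_{k-1}(\eta^{k-1}-\eta^{k-2})}{\theta+\mu},\qquad \sigma_k=\frac{A_k}{\theta+\mu},\\
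z^k&=\operatorname{Prox}_{\sigma_kG}(v^k),\qquad b^k=(v^k-z^k)/\sigma_k-q\nabla f(z^k),\\
\eta^k&=\operatorname{Prox}_{(a_k/\beta)h^*}(\eta^{k-1}+a_kz^k/\beta),\\
d^k&=qA_k\nabla f(z^k)+\theta z^k+c^k,\qquad Z^k=Z^{k-1}+a_kz^k .
\end{aligned}$$
Output $Z^n$. Here $h^*$ is the conjugate of $h$. If $M=0$, set all $\eta^k=0$.

*Rule for $\mathcal Q$.* Take $\theta=2e$. Let $\bar x$ maximize the strongly concave quadratic $\Gamma_{k-1}$, where
$$\Gamma_k(x)=f\big(Z^k+(1-A_k)x\big)-f(x)-\frac e2\|x\|^2-\sum_{j\le k}\langle d^j,z^j-x\rangle .$$
Set $c^k=a_k\nabla f(Z^{k-1}+(1-A_{k-1})\bar x)-qA_k\nabla f(\bar x)-\theta\bar x$.

*Rule for $\mathcal S$.* Take $\theta=16e$ and $\bar a_k=\delta A_k-A_{k-1}$. If $\bar a_k>0$, which holds for $k=1$, let $\hat\ell_k$ be the tangent of $f$ at $(Z^{k-1}+\bar a_kz^{k-1})/(\delta A_k)$. Otherwise let $\hat\ell_k=m_{k-1}$. Set $c^k=\bar a_k\nabla\hat\ell_k-\theta z^{k-1}$. With $\ell_k$ the tangent of $f$ at $z^k$, define the affine function $m_k$ by
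$$A_km_k=A_{k-1}m_{k-1}+\bar a_k\hat\ell_k+qA_k\ell_k .$$

**Theorem 1.** *For $f$ in the given class, $M$-Lipschitz $h$, and a minimizer of norm at most $R$, Algorithm 1 satisfies*
$$F(Z^n)-\min F\le C\,e_{N_1}LR^2+\frac{MR}{N_2},$$
*with $C=\frac12$ for $\mathcal Q$ and $C=8$ for $\mathcal S$.*

*Proof.* See Appendix B. ∎

**Remark 1.** With the rule for $\mathcal S$, an iteration needs two gradients, one proximal step of $h$ and one fair call. The rule for $\mathcal Q$ also solves a linear system in a shifted Hessian of $f$.

### B. An Exactly Optimal Method for Smooth Data Terms

For $h=0$, the constant $8$ can be lowered to $\frac12$ by using proximal steps of $f$. Take the $N$-step schedule (3) and define
$$\nu_k=\frac{D_k}e,\quad\lambda_k=\nu_k-1+B_k,\quad\gamma_k=\frac{qA_{k+1}}{1-\delta A_{k+1}},\quad C_0=0,\quad C_{k+1}=B_k+\gamma_k(1-B_k).$$
Then $0<D_k\le B_k<1$, $0<\gamma_k\le1$, and
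$$e\nu_k^2+(1-B_k)^2=1.\tag{5}$$
Also $\nu_k=B_k(2-B_k)/D_k\ge2-B_k$, so $\lambda_k\ge1$.

**Algorithm 2.** Set $Z=Q=b=p=\omega=0$. For $k=0,\dots,N-1$, drop the index $k$, write $A'=A_{k+1}$, and perform the following updates in order.

*Step I.*
$$\hat y=\operatorname{Prox}_{(\lambda-1)f}(\omega+\lambda p),\qquad Q\leftarrow Q+(B-C)\nabla f(\hat y).$$

*Step II.*
$$\begin{aligned}
&\alpha=-\frac{Ab+Q}e,\qquad\zeta=Z+(1-A)\alpha,\qquad\sigma=\frac{(1-A)A'}{2e},\qquad v=\zeta+\frac{(1-A)A}{2e}\,b,\\
&z=\operatorname{Prox}_{\sigma G}(v),\qquad p\leftarrow\nabla f(z),\qquad b\leftarrow\frac{v-z}\sigma-qp,\qquad\pi^\circ=\frac{z-\zeta}{(1-A)\nu},\\
&Z\leftarrow Z+(A'-A)(\alpha+\nu\pi^\circ),\qquad\omega\leftarrow\alpha+\nu(2\pi^\circ-p)-Q-(1-B)p,\\
&Q\leftarrow Q+\gamma(1-B)p .
\end{aligned}$$
Output the last $z$.

**Theorem 2.** *Let $f\in\mathcal S$ and $h=0$. The output of Algorithm 2 satisfies $F(z)\le F(x)+\frac12e_NL\|x\|^2$ for every $x$.*

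*Proof.* See Appendix C. ∎

## IV. Worst-Case Examples

### A. A Chain with Linear Costs

Take the $N$-step schedule of the class under study. For $i=1,\dots,N$, write $(A,A')=(A_{i-1},A_i)$, and for $\mathcal S$ write $B=B_{i-1}$ and $\nu=\nu_{i-1}$. Define three ratios as follows.

| Class | $\tau_i$ | $\kappa_i$ | $\chi_i$ |
|---|---|---|---|
| $\mathcal S$ | $\dfrac{\nu-1+B}{\nu+1-B}$ | $\dfrac{\nu+1-B}{2}$ | $\delta$ |
| $\mathcal Q$ | $\sqrt{P(A)/P(A')}$ | $\dfrac1{1-A-(1-A')\tau_i}$ | $1-q\kappa_i$ |

Appendix D shows that all three are positive. Starting from $t_0=s_1=1$, put
$$t_i=\tau_it_{i-1},\qquad s_{i+1}=\chi_is_i,\qquad k_i=\kappa_is_i/t_{i-1}.$$

The variable $x=(u_1,w_1,\dots,u_N,w_N,u_{N+1})$ has $2N+1$ blocks in $\mathbb R^{2N+1}$. Let $\alpha_i=\sqrt{t_{i-1}/(t_{i-1}+t_i)}$, $\beta_i=\sqrt{1-\alpha_i^2}$ and $(\Phi x)_i=\alpha_iu_i-\beta_iw_i$. The data term is
$$f(x)=\sum_{i=1}^NH_i\big(\|(\Phi x)_i\|\big).\tag{6}$$
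For $\mathcal Q$, $H_i(t)=t^2/2$. For $\mathcal S$, $H_i$ is the Huber function that equals $t^2/2$ up to $t=s_i/\sqrt{k_i}$ and follows its tangent beyond. Since $\Phi$ has orthonormal rows, $f$ is $1$-smooth.

The regularizer depends on hidden unit vectors $o_1,\dots,o_{N+1}$ and on a small $\epsilon_0>0$. For $\xi\in\prod_{i=1}^N[0,t_i]$ and $\xi_0=1$, let $X(\xi)$ have the blocks
$$u_i=\frac{\sqrt{k_i}}{\alpha_i}\,\xi_{i-1}o_i,\qquad w_i=\frac{\sqrt{k_i}}{\beta_i}\,\xi_io_i,\qquad u_{N+1}=\epsilon_0\xi_No_{N+1}.$$
Set
$$g(X(\xi))=\sum_{i=1}^N(s_i-s_{i+1})\xi_i,\qquad g=+\infty\ \text{elsewhere}.\tag{7}$$
The cost $s_i-s_{i+1}$ offsets the largest pull that $qf$ can exert on $\xi_i$ at $\xi_i=0$. As a result, each call reveals at most one new hidden vector.

**Theorem 3.** *For $\mathcal C\in\{\mathcal S,\mathcal Q\}$, $N\ge1$ and $M\ge0$,*
$$\mathrm{Err}_{\mathcal C}(N,M)\ge\max\Big\{\frac12e_NLR^2,\ \frac{MR}{2N}\Big\}.$$
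*Dimension $(2N+1)^2$ suffices. The bound persists if each call may replace $q$ by any $q'\in[0,q]$ and also returns the value of $g$ at its answer.*

*Proof.* See Appendix D. ∎

### B. The Optimal Complexity

**Theorem 4.** *Let $0<\delta<1$ and $\mathcal C\in\{\mathcal S,\mathcal Q\}$. In the deterministic model of Section II,*
$$\mathrm{Err}_{\mathcal C}(N,0)=\tfrac12e_NLR^2\qquad\text{for every }N\ge1 .$$
*Moreover, the least $N\ge1$ with $\mathrm{Err}_{\mathcal C}(N,M)\le\varepsilon$ is within absolute constant factors of (2).*

*Proof.* The equality follows from Theorem 3, together with Theorem 2 for $\mathcal S$ and Theorem 1 with $N_2=1$ for $\mathcal Q$.

By Theorem 3 and Lemma 3, error $\varepsilon$ requires $N\ge MR/(2\varepsilon)$ and $\Lambda_N\ge\frac13\sqrt{LR^2/\varepsilon}$. By Theorem 1 and Lemma 3, it suffices to have $N_2\ge2MR/\varepsilon$ and $\Lambda_{N_1}\ge10\sqrt{LR^2/\varepsilon}$. The inequality $\Lambda_N\ge t$ is equivalent to $N\ge\log(1+(1-\rho)t)/\log(1/\rho)$. This expression is increasing and concave in $t$ and vanishes at $0$. A constant factor in $t$ therefore changes it by at most that factor. ∎

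**Remark 2.** The comparisons in [1] use $\delta=0.35$, $0.8$ and $0.9$. For $h=0$, these numbers are themselves the optimal asymptotic factors per call over $\mathcal S$. For least squares the optimal factors are about $0.038$, $0.306$ and $0.468$.

**Remark 3.** The four methods of [1] do not attain these rates. Their primal step satisfies $\sigma<1/(\delta L)$. On $\mathbb R^2$ take $f=Lx_2^2/2$, $h=0$ and $g=c|x_1-R|$ with $c=R/(2\sigma N)$, and start from zero. The first dual coordinate stays in $[-c,c]$, so the first primal coordinate moves by at most $\sigma c$ per iteration. The first $N$ primal iterates and their averages thus have error at least $cR/2>\delta LR^2/(4N)$.

## V. Conclusion

For deterministic methods, a fixed share of the data term in the subproblem reduces the dependence on $L$ from a square root to a logarithm. The examples (6)–(7) show exactly where this gain ends when $h=0$. A Lipschitz third term restores the order $1/N$. Our bounds count exact subproblem solutions and range over all convex regularizers. Randomized methods, the cost of inner iterations and bounds specific to TV remain open here.

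## Appendix A: Proof of Lemma 3

Write $P=P(A)$, $P'=P(A')$ and $W=W(A,A')$. For $0\le A<A'\le1$ we have $W>-e\ge-\sqrt{PP'}$. Also $P+P'-2W=4e+2qA'-(A'-A)^2$. Hence $W^2\le PP'$ is equivalent to
$$(\sqrt{P'}-\sqrt P)^2+(A'-A)^2\le4e+2qA',\tag{8}$$
and equality in either inequality is equivalent to (4).

**Existence.** Let $e\ge0$ and $A\in[0,1]$.

- For $\mathcal S$, let $B$ be the larger root of $(B-A)^2-eB(2-B)$, and put $T_e(A)=(2B-A)/\delta$.
- For $\mathcal Q$, let $T_e(A)$ be the larger root of $A'\mapsto W^2-PP'$, whose leading coefficient is $\delta^2+2qA+e>0$.

Both quadratics are nonpositive at $A$, and negative there if $e,A>0$. For $\mathcal Q$ this follows from $P-W(A,A)=2e+qA$ and $P+W(A,A)=(3+\delta)A-2A^2$. So $T_e(A)$ is real and jointly continuous. Moreover,
$$T_e(0)=\frac{4e}{\delta(1+e)}\ \text{ for }\mathcal S,\qquad T_e(0)=\frac{2e(1+\delta)}{\delta^2+e}\ \text{ for }\mathcal Q .$$
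Thus $T_e(A)>A$ whenever $e>0$.

Iterate $A_{k+1}=\min\{1,T_e(A_k)\}$ from $A_0=0$. Then $A_N=0$ at $e=0$ and $A_N=1$ at $e=\frac13$. Let $e_N\in(0,\frac13]$ be the least $e$ with $A_N=1$. For smaller $e$ the truncation is never active. By continuity, $A_{k+1}=T_{e_N}(A_k)$ for all $k<N$, which gives a schedule.

**Case $\mathcal S$.** For consecutive nodes, $\delta A'=B+D$ and $A=B-D$, with $0<D\le B<1$. Therefore
$$\sqrt{\delta A'}-\sqrt A=\frac{2\sqrt{eB(2-B)}}{\sqrt{B+D}+\sqrt{B-D}}\in[\sqrt e,\,2\sqrt e],$$
because the denominator lies in $[\sqrt{2B},2\sqrt B]$. This implies (ii). Iterating gives $\sqrt e\Lambda_N\le1\le2\sqrt e\Lambda_N$, which is (i).

**Case $\mathcal Q$.** Part (ii) holds for $A=A_k$ by convexity of the quadratic above. It extends to larger $A$ because the left side of (8) decreases as $A$ increases to $A'$.

For the lower estimate, put $X_k=\sqrt{A_k+e/2}$. For consecutive nodes, (4) and the Cauchy–Schwarz inequality give
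$$A+\delta A'-e=AA'+\sqrt{PP'}\le2XX'.$$
Hence $(X'-X)^2\le qX'^2+2e$, and so $\rho X'\le X+\sqrt{2e}$. Iterating yields $1\le X_N\le3\sqrt{e/2}\,\Lambda_N$.

For the upper estimate, write $(1-A_k,\sqrt{P(A_k)})=\sqrt{1+e}\,(\cos2\phi_k,\sin2\phi_k)$, where $\phi_k>0$ increases to $\phi_N=\pi/4$. Since $A'\ge2(1+e)\sin^2\phi'-e$, equality in (8) gives
$$\sin^2(\phi'-\phi)=\frac{4e+2qA'}{4(1+e)}\ge\max\Big\{\frac{3e}4,\ q\sin^2\phi'\Big\}.$$
So $Y_k=\tan\phi_k$ satisfies $Y_N=1$ and $Y_{k+1}\ge\max\{Y_k+\sqrt{3e}/2,\ Y_k/\rho\}$.

Suppose $\rho\le\frac12$. From $A_1=T_e(0)\le1$ we get $e\le\delta^2$, and hence $A_1\ge e/\delta^2$. As $\delta\le2\rho$, we have $Y_1^2\ge A_1/2\ge e/(8\rho^2)$. With $\Lambda_N\le2\rho^{-N}$ this gives $e\Lambda_N^2\le32$.

Suppose $\rho>\frac12$, and let $m=\lfloor\rho^N\Lambda_N\rfloor$. Then $1\le m\le\min\{N,1/(1-\rho)\}$, so $\rho^m\ge\frac14$. Thus $1\ge\rho^{m-N}m\sqrt{3e}/2\ge\sqrt{3e}\,\Lambda_N/16$, and $e\Lambda_N^2\le86$. ∎

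## Appendix B: Proof of Theorem 1

We first show that, for all $x$,
$$f(Z^n)-f(x)\le\sum_{k=1}^n\langle d^k,z^k-x\rangle+Ce\|x\|^2.\tag{9}$$
In step $k$ write $A=A_{k-1}$, $A'=A_k$ and $z=z^k$.

**Case $\mathcal Q$.** Let $H$ be the Hessian of $f$, so $0\preceq H\preceq I$. Clearly $\Gamma_0\le0$. Assume $\Gamma_{k-1}\le0$, and put $w=z-\bar x$ and $u=x-z$. Then
$$\Gamma_{k-1}(x)\le-\tfrac e2\|u+w\|^2-\tfrac12\big(1-(1-A)^2\big)\|u+w\|_H^2,$$
and $d^k=a_k\nabla f(Z^{k-1}+(1-A)\bar x)+(2eI+qA'H)w$. Expand the two values of $f$ in $\Gamma_k-\Gamma_{k-1}$ around $Z^{k-1}+(1-A)\bar x$. The gradient terms cancel, leaving
$$\Gamma_k(x)\le-\tfrac e2\|u-w\|^2-\tfrac12\|u+w\|_H^2+\tfrac12\|(1-A')u+(1-A)w\|_H^2+qA'\langle u,w\rangle_H .$$
Since $\|u-w\|^2\ge\|u-w\|_H^2$,
$$\Gamma_k(x)\le-\tfrac12\Big[P(A')\|u\|_H^2+2W(A,A')\langle u,w\rangle_H+P(A)\|w\|_H^2\Big].$$
This is nonpositive by Lemma 3(ii). The inequality $\Gamma_n\le0$ is (9).

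**Case $\mathcal S$.** Write $\bar a=\bar a_k$ and $\bar z^k=Z^k/A_k$. Terms of weight $A_0=0$ are omitted. Since $A+\bar a=\delta A'>0$, each $m_k$ is a convex combination of affine minorants of $f$. We claim that
$$A'f(\bar z^k)\le Af(\bar z^{k-1})+\bar a\hat\ell_k(z)+qA'f(z)+\tfrac\theta2\|z-z^{k-1}\|^2.\tag{10}$$
If $\bar a\le0$, this follows from convexity, $\hat\ell_k\le f$ and $\bar a+qA'=a_k$. If $\bar a>0$, then $\bar z^k=\delta y+qz$ with $y=(Z^{k-1}+\bar az)/(\delta A')$. Smoothness gives
$$\delta A'f(y)\le A\hat\ell_k(\bar z^{k-1})+\bar a\hat\ell_k(z)+\frac{\bar a^2}{2\delta A'}\|z-z^{k-1}\|^2 .$$
Lemma 3(ii) gives $\bar a^2\le16e\,\delta A'$, and (10) follows by convexity.

By (10), the quantity $A_k[f(\bar z^k)-m_k(x)]+\frac\theta2\|x-z^k\|^2$ increases in step $k$ by at most $\langle d^k,z^k-x\rangle$. Summing and using $m_n\le f$ proves (9).

**The terms $g$ and $h$.** Let $x$ be a minimizer with $\|x\|\le R$, and put $\ell^g_k(y)=g(z^k)+\langle b^k,y-z^k\rangle$. Since $\ell^g_{k-1}(z^k)\le g(z^k)$,
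$$a_kg(z^k)+A_{k-1}\ell^g_{k-1}(x)-A_k\ell^g_k(x)\le\langle A_kb^k-A_{k-1}b^{k-1},z^k-x\rangle .$$
Summing gives
$$g(Z^n)-g(x)\le\sum_k\langle A_kb^k-A_{k-1}b^{k-1},z^k-x\rangle.\tag{11}$$
With $\Delta^k=\eta^k-\eta^{k-1}$, the updates say that
$$A_kb^k-A_{k-1}b^{k-1}+d^k+a_k\eta^k=a_k\Delta^k-a_{k-1}\Delta^{k-1}-\mu(z^k-z^{k-1}).\tag{12}$$
If $M=0$, then (9), (11) and (12) finish the proof.

Otherwise take $\eta\in\partial h(Z^n)$, so $\|\eta\|\le M$. The proximal step for $\eta^k$ gives
$$a_k[\langle\eta,z^k\rangle-h^*(\eta)]\le a_k[\langle\eta^k,z^k\rangle-h^*(\eta^k)]+\tfrac\beta2\big(\|\eta-\eta^{k-1}\|^2-\|\eta-\eta^k\|^2-\|\Delta^k\|^2\big).$$
Summing and using $\langle\eta^k,x\rangle-h^*(\eta^k)\le h(x)$ yields
$$h(Z^n)-h(x)\le\sum_ka_k\langle\eta^k,z^k-x\rangle+\tfrac\beta2M^2-\tfrac\beta2\sum_k\|\Delta^k\|^2.\tag{13}$$
Add (9), (11) and (13). By (12), the inner products sum to
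$$a_n\langle\Delta^n,z^n-x\rangle-\sum_{k<n}a_k\langle\Delta^k,z^{k+1}-z^k\rangle+\frac\mu2\Big(\|x\|^2-\|z^n-x\|^2-\sum_k\|z^k-z^{k-1}\|^2\Big).$$
Since $a_k^2\le\mu\beta$, Young's inequality bounds this by $\frac\mu2\|x\|^2+\frac\beta2\sum_k\|\Delta^k\|^2$. Finally, $\frac\mu2R^2+\frac\beta2M^2=MR/N_2$. ∎

## Appendix C: Proof of Theorem 2

Take $\varphi$ from Lemma 1. A *state of weights $(A,C)$* consists of:

- a point $\bar z\in\operatorname{dom}g$ with $A\bar z=Z$, and an affine $\ell\le g$ with slope $b$;
- a point $\bar y\in\operatorname{dom}\varphi$, and an affine $m\le\varphi$ with $C\nabla m=Q$.

Objects of weight zero are omitted. Put $J=\frac A{1-A}(g-\ell)(\bar z)$ if $0<A<1$, and $J=0$ otherwise. Define
$$\Gamma(x,r,\pi)=A\langle b+\pi,\bar z-x\rangle+J+C\big[\varphi(\bar y)-m(x-r)-\langle\pi,\bar y-x+r\rangle\big]-\tfrac12\|\pi-r\|^2-\tfrac e2\|x\|^2 .$$
This function is quadratic, with homogeneous quadratic part
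$$\Omega_{A,C}(x,r,\pi)=\langle\pi,(C-A)x+(1-C)r\rangle-\tfrac12\|\pi\|^2-\tfrac12\|r\|^2-\tfrac e2\|x\|^2 .$$
By (5) and $B-A=D=e\nu$,
$$\Omega_{A,B}(x,r,\pi)=-\tfrac e2\|x-\nu\pi\|^2-\tfrac12\|r-(1-B)\pi\|^2.\tag{14}$$

We prove by induction that, after $k$ iterations, there is a state of weights $(A_k,C_k)$ such that:

- (a) $\Gamma\le0$ everywhere;
- (b) $\Gamma$ has a maximizer with $x-r=\omega$ and $\pi=p$;
- (c) $(C-A)^2/e+(1-C)^2\le1$.

For $k=0$ this holds with the maximizer $(0,0,0)$.

**Step I.** By (c), $C$ lies between the roots of $t\mapsto(t-A)^2-et(2-t)$. The larger root is $B$, and the roots sum to $2(A+e)/(1+e)$. Therefore
$$0\le\hat c:=B-C\le\frac{2e\lambda}{1+e}.$$
Let $\hat p=\nabla f(\hat y)$ and $t=\hat p-p$. The proximal step gives $y^+:=\hat y-\hat p=\omega-\lambda t$, and $\hat p\in\partial\varphi(y^+)$. Let $\hat m$ be the corresponding affine minorant of $\varphi$. Replace $\bar y$ by $(C\bar y+\hat cy^+)/B$, replace $m$ by $(Cm+\hat c\hat m)/B$, and replace $C$ by $B$. By Jensen's inequality, this adds to $\Gamma$ the term $\hat c\langle\hat p-\pi,y^+-x+r\rangle$ and a nonpositive constant.

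Let tildes denote deviations from the maximizer in (b). Put $X=\tilde x-\nu\tilde\pi$ and $Y=\tilde r-(1-B)\tilde\pi$. The new $\Gamma$ is at most
$$\begin{aligned}
\Omega_{A,C}(\tilde x,\tilde r,\tilde\pi)+\hat c\langle\tilde\pi-t,\tilde x-\tilde r+\lambda t\rangle
&=-\tfrac e2\|X\|^2-\tfrac12\|Y\|^2-\hat c\langle t,X-Y\rangle-\hat c\lambda\|t\|^2\\
&\le\hat c\Big(\frac{\hat c(1+e)}{2e}-\lambda\Big)\|t\|^2\le0 .
\end{aligned}$$

**Step II.** The weights are now $(A,B)$. For fixed $\pi$, the maximum of $\Gamma$ is attained at $x=\alpha+\nu\pi$ and $r=Q+(1-B)\pi$. By (14), the maximum value is affine in $\pi$. It is bounded above, so it is constant. Hence $(x^\circ,r^\circ,\pi^\circ)$ is a global maximizer, where $x^\circ=\alpha+\nu\pi^\circ$ and $r^\circ=Q+(1-B)\pi^\circ$.

The definition of $\pi^\circ$ and stationarity in $\pi$ give
$$z=A\bar z+(1-A)x^\circ,\qquad z-\pi^\circ=B\bar y+(1-B)(x^\circ-r^\circ).\tag{15}$$
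From now on $p=\nabla f(z)$, and primes denote updated objects. Put $d=p-\pi^\circ$, $a=A'-A$ and $c=\gamma(1-B)$. The definitions imply
$$a=2D+qA',\qquad c=qA'+\gamma D,\qquad A'b'-Ab=-a\pi^\circ-qA'd.\tag{16}$$

*Update for $g$.* Let $\ell'$ be the affine minorant of $g$ that is exact at $z$ and has slope $b'$. Let $A'\bar z'=A\bar z+ax^\circ$. This adds to $\Gamma$ the term $\langle A'b'-Ab+a\pi,x^\circ-x\rangle$ and the constant
$$\tfrac A{1-A}\langle b'-b,\bar z-z\rangle+J'-J .$$
If $A=0$, then $\bar z'=z$ and the constant is zero. Otherwise $J'\le\frac A{1-A}(g-\ell')(\bar z)$, by (15) and Lemma 2 when $A'<1$, and trivially when $A'=1$. So the constant is at most $\frac A{1-A}(\ell(z)-g(z))\le0$.

*Update for $\varphi$.* Let $w=x^\circ-r^\circ-d/(1-B)$. By (15), $z-p=B\bar y+(1-B)w$. Let $m_z$ be the affine minorant of $\varphi$ that is exact at $z-p$ and has slope $p$. Set $C'=B+c$, $C'\bar y'=B\bar y+cw$ and $C'm'=Bm+cm_z$. This adds the term $c\langle p-\pi,w-x+r\rangle$ and the constant
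$$C'(\varphi-m_z)(\bar y')-B(\varphi-m_z)(\bar y),$$
which is nonpositive by Lemma 2.

Now let tildes denote deviations from $(x^\circ,r^\circ,\pi^\circ)$, and put
$$X=\tilde x+\nu\tilde\pi,\qquad Y=\tilde r-(1-B)\tilde\pi,\qquad E=d-\tilde\pi .$$
By (16), the two added terms are
$$-2D\langle\tilde\pi,\tilde x\rangle+qA'\langle E,\tilde x\rangle\qquad\text{and}\qquad c\langle E,\tilde r-\tilde x\rangle-\gamma\langle E,E+\tilde\pi\rangle .$$
By (14), (16) and (5), the new $\Gamma$ therefore equals a nonpositive constant plus
$$\begin{aligned}
&-\tfrac e2\|X\|^2-\tfrac12\|Y\|^2+\gamma\langle E,(1-B)Y-DX\rangle-\gamma\|E\|^2\\
&\qquad=-\tfrac e2\|X+\gamma\nu E\|^2-\tfrac12\|Y-\gamma(1-B)E\|^2-\gamma\big(1-\tfrac\gamma2\big)\|E\|^2 .
\end{aligned}$$
This proves (a). The maximum is attained at $X=Y=E=0$, that is, at
$$\pi=p,\qquad x=\alpha+\nu(2\pi^\circ-p),\qquad r=Q+(1-B)p .$$
This proves (b). Finally, $(C'-A',1-C')=(1-\gamma)(-D,1-B)$, so (5) gives (c).

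**Conclusion.** After $N$ iterations we have $A=C=1$, $\bar z=z$ and $J=0$. Evaluating (a) at $\pi=z-\bar y$ and $r=\nabla f(x)$ gives
$$\langle b,z-x\rangle+\big[\varphi(\bar y)+\tfrac12\|z-\bar y\|^2\big]-\big[m(x-r)+\tfrac12\|r\|^2\big]\le\tfrac e2\|x\|^2 .$$
The first term is at least $g(z)-g(x)$. By Lemma 1, the first bracket is at least $f(z)$ and the second is at most $f(x)$. ∎

## Appendix D: Proof of Theorem 3

**An identity for the ratios.** Drop the index $i$. In both classes $0<\tau<1$ and $\kappa>0$. We claim that
$$\frac{(1-\kappa(1-\tau))^2}{2\kappa}+\frac e2\kappa(1+\tau)^2=A'\chi\tau-A.\tag{17}$$
For $\mathcal S$, we have $\kappa(1-\tau)=1-B$ and $\kappa(1+\tau)=\nu$. By (5), both sides equal $B/\kappa$. For $\mathcal Q$, (17) rearranges to
$$(1-\tau)^2+e(1+\tau)^2+2qA'\tau=\big(1-A-(1-A')\tau\big)^2.$$
The difference of the two sides is $P(A)-2W(A,A')\tau+P(A')\tau^2$, which vanishes by (4). The left side of (17) is positive, so $\chi>0$.

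Multiply (17) by $s_it_{i-1}$ and sum over $i$. With $R_0^2=\sum_ik_i(t_{i-1}+t_i)^2$, this gives
$$s_{N+1}t_N-\sum_{i=1}^N\frac{\big(s_i-k_i(t_{i-1}-t_i)\big)^2}{2k_i}=\frac e2R_0^2.\tag{18}$$
Also $\|X(\xi)\|^2\le\|X(t)\|^2=R_0^2+\epsilon_0^2t_N^2=:R_1^2$. So $F$ has a minimizer of norm at most $R_1$.

**The links.** We have $f(X(\xi))=\sum_i\psi_i(\xi_{i-1}-\xi_i)$, where $\psi_i(u)=H_i(\sqrt{k_i}\,|u|)$. In both classes $\psi_i'(0)=0$ and
$$s_iu-\frac{s_i^2}{2k_i}\le\psi_i(u)\le\frac{k_iu^2}2 .\tag{19}$$
For $0\le u\le t_{i-1}$, the derivative $\psi_i'(u)$ is at most $s_i$ for $\mathcal S$ and at most $\kappa_is_i$ for $\mathcal Q$. By the choice of $\chi_i$,
$$0\le q\psi_i'(u)\le s_i-s_{i+1}\qquad(0\le u\le t_{i-1}).\tag{20}$$

**The resisting oracle.** Fix a method and give it $f$, which does not depend on the hidden vectors. We may assume that it makes exactly $N$ calls.

At call $j$, choose $o_j$ orthogonal to the blocks $u_j$ and $w_j$ of the first $j$ query points. If the query is $(\sigma,v,q')$, answer with $X(\xi)$, where $\xi$ minimizes
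$$(g+q'f)(X(\xi))+\frac1{2\sigma}\|X(\xi)-v\|^2\tag{21}$$
over the box subject to $\xi_j=\dots=\xi_N=0$. The answer and its value under $g$ involve only $o_1,\dots,o_j$. After the last call, choose $o_{N+1}$ orthogonal to the last blocks of all queries and of the output. Each choice imposes at most $2N$ linear conditions in $\mathbb R^{2N+1}$, so it is possible.

We check that every answer is correct for the final $g$. Consider call $j$ and an index $i\ge j$. The variable $\xi_i$ enters only the blocks $w_i$ and $u_{i+1}$, along $o_i$ and $o_{i+1}$. These blocks vanish in the answer, and in the query they are orthogonal to those vectors. Hence the partial derivative of (21) in $\xi_i$ at the answer is
$$s_i-s_{i+1}-q'\psi_i'(\xi_{i-1}),$$
which is nonnegative by (20). The answer thus satisfies the optimality conditions of the convex differentiable function (21) on the whole box. Since the method is deterministic, it reproduces this run on the final instance.

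**The error.** If the output lies outside $\operatorname{dom}g$, its error is infinite. Otherwise it equals some $X(\xi)$, and $\xi_N=0$ by the choice of $o_{N+1}$. By (19) and telescoping,
$$F(X(\xi))\ge s_1-\sum_i\frac{s_i^2}{2k_i},$$
$$F(X(t))\le s_1-s_{N+1}t_N+\sum_i\Big[\frac{k_i}2(t_{i-1}-t_i)^2-s_i(t_{i-1}-t_i)\Big].$$
Subtracting and using (18) shows that the error is at least $eR_0^2/2$.

Replace $f(x)$ and $g(x)$ by $L(R/R_1)^2f(R_1x/R)$ and $L(R/R_1)^2g(R_1x/R)$. Fair calls for the two problems correspond by rescaling, and the lower bound becomes $\frac12eLR^2R_0^2/R_1^2$. Letting $\epsilon_0\to0$ proves the first bound.

**The Lipschitz term.** Use the same construction with $f=0$, $t_i=k_i=1$, $s_i=0$ and $h(x)=M\|\Phi x\|$. The resisting oracle works unchanged, since the relevant partial derivatives are zero. The minimum of $F$ is $0$, attained at $X(t)$, and $R_1^2=4N+\epsilon_0^2$. A feasible output has $\xi_0=1$ and $\xi_N=0$, so its error is
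$$M\Big(\sum_{i=1}^N(\xi_{i-1}-\xi_i)^2\Big)^{1/2}\ge\frac M{\sqrt N}.$$
Scaling $\operatorname{dom}g$ by $R/R_1$ and letting $\epsilon_0\to0$ gives $MR/(2N)$. ∎

## References

[1] Y. Qu and D. Han, "Fair primal dual splitting method for image inverse problems," arXiv:2412.08613, 2024.

[2] L. Condat, "A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, 2013.

[3] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, 2013.

[4] P. Chen, J. Huang, and X. Zhang, "A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions," *Fixed Point Theory Appl.*, 2016.

[5] P. Latafat and P. Patrinos, "Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators," *Comput. Optim. Appl.*, 2017.

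[6] M. Yan, "A new primal–dual algorithm for minimizing the sum of three functions with a linear operator," *J. Sci. Comput.*, 2018.

[7] S. Dai and M. Yan, "Unified ergodic primal-dual gap rates with unhalved primal stepsizes," arXiv:2606.21482, 2026.

[8] Y. Chen, G. Lan, and Y. Ouyang, "Optimal primal-dual methods for a class of saddle point problems," *SIAM J. Optim.*, 2014.

[9] L. Condat, A. Sadiev, and P. Richtárik, "A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization," arXiv:2604.09245, 2026.

[10] U. Jang, S. Das Gupta, and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704.

[11] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, 2021.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

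[13] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[14] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, 2022.

[15] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, 2023.

[16] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[17] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

[18] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, "An iterative regularization method for total variation-based image restoration," *Multiscale Model. Simul.*, 2005.

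[19] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[20] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011.

[21] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, 1979.

[22] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
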